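# Switching Rapidly between Predictors, with Optimal Rates in Histogram Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A switch-code is a Bayesian mixture over sequences of predictors. Applied to histograms with bins of equal width, switch-codes are known to achieve redundancy $O(n^{1/3})$ for positive densities with a bounded derivative, which matches the best sequence of histograms. We show that a switch-code can outperform every such sequence. Our *rapid switch-code* uses the same histograms, has redundancy $o(n^{1/3})$ for every density in the same class, and has redundancy $O(n^{1/4})$ for smooth densities. The exponent $1/4$ is exact: no prior improves on it at any non-uniform, continuously differentiable density in the class. In contrast, the original switch-code has redundancy at least of order $n^{1/3}$ at every non-uniform density in the class. We also determine how the optimal rate depends on the number of switches.

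## 1 Introduction

When several prediction strategies are available, it can pay to use different ones at different sample sizes. The usual aim is then to predict almost as well as the best sequence of strategies. In this paper we show that, for histogram density estimation, a mixture over such sequences can achieve much more, and we determine how much.

Consider a list of predictors indexed by $m=1,2,\ldots$. After observing $x^t=(x_1,\ldots,x_t)$, predictor $m$ issues a positive density $p_{m,t}$ for the next outcome. A *path* $\mathbf m=m_0,m_1,\ldots$ names a predictor for each sample size, and it *switches* at $t$ if $m_t\ne m_{t-1}$. A prior $w$ on paths defines the *switch-code*

$$P_w(x^n):=\int f_{\mathbf m}(x^n)\,w(d\mathbf m),\qquad f_{\mathbf m}(x^n):=\prod_{t=0}^{n-1}p_{m_t,t}(x_{t+1}). \tag{1}$$

If $X_1,X_2,\ldots$ are independent with density $f$, its expected redundancy is $R_n(f,w):=E\log\big(f(X^n)/P_w(X^n)\big)$. Logarithms are natural unless indicated otherwise.

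**Switching between Histograms** Let predictor $m$ be the histogram on $[0,1]$ with $m$ equal bins, and let $f$ belong to the class $\mathcal T$ of densities that are bounded away from zero and infinity and have a bounded derivative. Rissanen, Speed and Yu [10] obtain redundancy $O(n^{1/3})$ with the single path $m_t=\lceil t^{1/3}\rceil$, and this is the minimax order [15]. Van Erven, de Rooij and Grünwald [12] let the data choose among non-decreasing paths, and their main theorem gives $O(n^{1/3}\log\log n)$ for every $f\in\mathcal T$. Their later switch distribution removes the factor $\log\log n$ [13]. Both bounds come from comparing the mixture to one good path.

**The Central Idea** A histogram with $m$ bins has squared bias of order $m^{-2}$, and to first order its bias is a sawtooth with period $1/m$. Two such sawtooths are almost orthogonal unless their numbers of bins have a large common divisor. If we average the histograms with $M,\ldots,2M-1$ bins, the squared sawtooth term therefore drops to order $M^{-3}$, while the variance stays of order $M/n$. A prior that switches often enough performs this averaging. Balancing the two terms suggests $M\approx n^{1/4}$.

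**The Rapid Switch-Code** For $T=1,2,4,\ldots$, we call the sample sizes $T\le t<2T$ *epoch* $T$. Write $W_M:=\{M,\ldots,2M-1\}$. The rapid switch-code is (1) with the following prior $w^*$. Set $m_0=1$. Independently for each epoch $T$, draw a scale $M$ uniformly from the powers of two in $[1,T^{1/3}]$. Then draw all $m_t$ in that epoch independently and uniformly from $W_M$. This prior depends on neither $f$ nor $n$. Section 2 bounds the cost of learning the scales, and Section 3 shows how to compute the code.

**Applications** In Section 4 we prove that

$$R_n(f,w^*)=o(n^{1/3})\quad\text{for every } f\in\mathcal T,$$

and that $R_n(f,w^*)=O(n^{1/4})$ if, for example, $f'$ is Lipschitz. The worst-case bound $O(n^{1/3})$ is retained.

Section 5 contains the converse results. At a non-uniform $f\in\mathcal T$ with continuous derivative, every prior has redundancy at least of order $n^{1/4}$, even if it is chosen with knowledge of $f$. The code of [12] cannot go below order $n^{1/3}$ at any non-uniform $f\in\mathcal T$, so the improvement could not have come from a better analysis of that code. Finally, redundancy $o(n^{1/3})$ becomes possible exactly when the permitted number of switches grows faster than $n^{1/3}/\log n$, and $\sqrt n$ switches suffice to reach $n^{1/4}$ for smooth densities.

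## 2 Redundancy of the Rapid Switch-Code

The prediction of any switch-code is a mixture $q_t=\sum_m\lambda_{m,t}\,p_{m,t}$, where $\lambda_{m,t}$ is the posterior probability that $m_t=m$ given $x^t$. With $D$ the Kullback–Leibler divergence, the chain rule gives

$$R_n(f,w)=\sum_{t=0}^{n-1}E\,D(f\|q_t). \tag{2}$$

We compare $w^*$ to priors with fixed scales. A *schedule* assigns to each epoch $T$ integers $1\le M_T\le T^{1/3}$ and $L_T\ge1$. Its prior sets $m_0=1$ and cuts epoch $T$ into blocks of length $L_T$, the last of which may be shorter. On each block the path is constant, with a value drawn independently and uniformly from $W_{M_T}$. The code then factorises over blocks. If $t$ lies in a block that starts at $t_0$ and has scale $M$, we have

$$\lambda_{m,t}=\frac{Z_m}{\sum_{k\in W_M}Z_k},\qquad Z_m:=\prod_{s=t_0}^{t-1}p_{m,s}(x_{s+1})\qquad(m\in W_M). \tag{3}$$

**Proposition 1.** *Let $w$ be the prior of a schedule in which every $L_T$ is $1$ and every $M_T$ is a power of two. Let $n\ge2$ and $J=\lceil\log_2n\rceil$. Then, for arbitrary predictors and every $x^n$,*

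$$\log P_w(x^n)-\log P_{w^*}(x^n)\le J\log J .$$

*Proof.* Only the first $J$ epochs are involved, and each offers at most $J$ scales. So $w^*$ selects the scales of the schedule in these epochs with probability at least $J^{-J}$. Given this selection, $m_0,\ldots,m_{n-1}$ are distributed as under $w$. □

If one also wants the redundancy guarantees of some other prior $w'$, then $(w^*+w')/2$ has those of both priors, up to an additive $\log2$.

## 3 Computing the Rapid Switch-Code

Given the scale $M$, the choices $m_t$ are independent, so summing them out gives the prediction $\bar p_{M,t}:=M^{-1}\sum_{m\in W_M}p_{m,t}$. In epoch $T$ the rapid switch-code therefore predicts with

$$q_t=\frac{\sum_M V_{M,t}\,\bar p_{M,t}}{\sum_M V_{M,t}},\qquad V_{M,T}=1,\qquad V_{M,t+1}=V_{M,t}\,\bar p_{M,t}(x_{t+1}),$$

where $M$ ranges over the powers of two in $[1,T^{1/3}]$. Fewer than $2T^{1/3}$ predictors take part. For histograms, all bin counts can be built from the stored data in $O(T^{4/3})$ operations at the start of the epoch, after which each outcome takes $O(T^{1/3})$ operations. The total for $P_{w^*}(x^n)$ is $O(n^{4/3})$. This is also the order of the cost of running the $\lceil n^{1/3}\rceil$ histograms required in [12].

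## 4 Histogram Density Estimation

Fix $0<c_0<1<c_1$. As in [10, 12], $\mathcal T$ consists of the differentiable densities $f$ on $[0,1]$ with $c_0\le f\le c_1$ and $|f'|\le c_f$ for some finite $c_f$. Predictor $m$ has bins $[0,1/m],(1/m,2/m],\ldots,(1-1/m,1]$. For $t\ge1$, let $h_{m,t}(x)$ be $m/t$ times the number of outcomes in $x^t$ that share a bin with $x$. The predictors of [10, 12] are $p_{m,0}=1$ and

$$p_{m,t}=\frac{t}{t+m}\,h_{m,t}+\frac{m}{t+m}. \tag{4}$$

For comparison, we record the earlier bounds. Our proofs do not use them.

**Theorem 2** (Theorem 5 from [12], Theorem 4 from [13]). *For every $f\in\mathcal T$, the switch-code of [12] has expected redundancy $O(n^{1/3}\log\log n)$. The switch distribution of [13], with a prior satisfying condition (17) there, has expected redundancy $O(n^{1/3})$.*

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. In this section, constants $C$ depend only on $c_0,c_1,c_f$ and may change from line to line.

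Let $\Pi_m$ be the orthogonal projection that averages a function over each of the $m$ bins. The bias $b_m:=\Pi_mf-f$ satisfies $|b_m|\le c_f/m$. With $\nu_t(g):=t^{-1}\sum_{i\le t}g(X_i)-\langle f,g\rangle$, we have

$$\langle g,h_{m,t}-f\rangle=\nu_t(\Pi_mg)+\langle g,b_m\rangle. \tag{5}$$

By Bernstein's inequality, for fixed bounded $g$ and $u>0$, with probability at least $1-2e^{-u}$,

$$|\nu_t(g)|\le\|g\|\sqrt{2c_1u/t}+2\|g\|_\infty\,u/t. \tag{6}$$

We need the following standard consequence.

**Lemma 3** (Uniform Deviations). *Let $V\subset L^2[0,1]$ be a subspace of dimension $d\le2t^{1/3}$. Let $\Gamma$ be a linear map from $V$ to bounded functions such that $\|\Gamma g\|\le\theta\|g\|$ and $\|\Gamma g\|_\infty\le5\theta\sqrt d\,\|g\|$. Then, with probability at least $1-2t^{-4}$,*

$$|\nu_t(\Gamma g)|\le C\theta\|g\|\sqrt{(d+\log t)/t}\qquad\text{for all }g\in V.$$

*Proof.* The unit sphere of $V$ has a $\frac12$-net of at most $5^d$ points, and the norm of a linear functional is at most twice its largest absolute value on this net. Apply (6) to $\Gamma g$ for each $g$ in the net, with $u=d\log5+4\log t$. Since $du\le Ct$, both terms in (6) are at most $C\theta\sqrt{u/t}$. □

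We measure the regularity of $f'$ by

$$\omega(u):=\sup_{0\le v\le\min\{u,1\}}\Big(\int_0^{1-v}\big(f'(x+v)-f'(x)\big)^2dx\Big)^{1/2}.$$

This function is non-decreasing and bounded by $2c_f$, and $\omega(2u)\le2\omega(u)$ by the triangle inequality. Because translation is continuous in $L^2$, we have $\omega(u)\to0$ as $u\to0$ for *every* $f\in\mathcal T$.

**Lemma 4** (Cancellation of Biases). *Let $f\in\mathcal T$. For every probability vector $\lambda$ on $W_M$,*

$$\Big\|\sum_m\lambda_mb_m\Big\|^2\le\frac{4\,\omega(1/M)^2}{M^2}+\frac{c_f^2}{6M^4}\sum_{m,k\in W_M}\lambda_m\lambda_k\gcd(m,k)^2, \tag{7}$$

*and $\sum_{m,k\in W_M}\gcd(m,k)^2\le8M^3$. On the other hand, if $f$ is not uniform, then $\inf_m m\|b_m\|>0$.*

*Proof.* Let $\psi_m(x):=mx-\lfloor mx\rfloor-\frac12$. If $x$ is interior to a bin $I$, the midpoint of $I$ is $x-\psi_m(x)/m$. Averaging $f(y)-f(x)$ over $y\in I$ therefore gives

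$$b_m(x)=-\frac{f'(x)\psi_m(x)}m+r_m(x),\qquad|r_m(x)|\le\int_I|f'(z)-f'(x)|\,dz. \tag{8}$$

By the Cauchy–Schwarz inequality,

$$\|r_m\|^2\le\frac1m\iint_{|z-x|\le1/m}\big(f'(z)-f'(x)\big)^2dz\,dx\le\frac{2\,\omega(1/m)^2}{m^2}.$$

Parseval's identity for $\psi_m(x)=-\sum_{j\ge1}\sin(2\pi jmx)/(\pi j)$ yields Franel's formula [6],

$$\langle\psi_m,\psi_k\rangle=\frac{\gcd(m,k)^2}{12mk}.$$

Inequality (7) now follows from

$$\Big\|\sum_m\lambda_mb_m\Big\|^2\le2\max_{m\in W_M}\|r_m\|^2+2c_f^2\Big\|\sum_m\frac{\lambda_m\psi_m}m\Big\|^2.$$

For each $d<2M$, at most $(2M/d)^2$ pairs have greatest common divisor $d$. This gives the bound $8M^3$.

Finally, $\psi_m^2$ converges weakly to its mean $1/12$, so (8) implies $m^2\|b_m\|^2\to\|f'\|^2/12$. If $f$ is not uniform, this limit is positive. Also no $b_m$ vanishes, because $f$ is continuous and not constant. □

The next lemma shows that the cancellation survives when switches are a distance $L$ apart. Theorem 6 needs only $L=1$, and the general case is used in Section 5.

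**Lemma 5** (Cost of an Epoch). *There is a constant $C_*>0$, depending only on $c_0,c_1,c_f$, such that the following holds for $f\in\mathcal T$. If a schedule has parameters $(M,L)$ in epoch $T$, then its predictions satisfy*

$$\sum_{t=T}^{2T-1}E\,D(f\|q_t)\le C\Big(M+\log T+\frac{T\omega(1/M)^2}{M^2}+\frac T{M^3}\min\{M,\,e^{C_*L/M^2}\}\Big).$$

*Proof.* By (4), $q_t\ge1/(t+1)$, so we always have $D(f\|q_t)\le\log(2c_1T)$. We may thus assume that $T$ exceeds a suitable constant. Put $v:=(M+\log T)/T$. Since $M\le T^{1/3}$, we have $v\le C/M^2$ and $Mv\le CT^{-1/3}$.

Let $s$ lie in the epoch and let $m\in W_M$. Apply Lemma 3 to the identity map on the range of $\Pi_m$, where $\|g\|_\infty\le\sqrt m\|g\|$. It gives $\|h_{m,s}-\Pi_mf\|^2\le Cv$, and hence by (4)

$$\|p_{m,s}-\Pi_mf\|^2\le Cv, \tag{9}$$

except with probability $2T^{-4}$. Let $G_s$ be the event, determined by $X^s$, that (9) holds for all $m\in W_M$. On $G_s$ we have $\|p_{m,s}-\Pi_mf\|_\infty\le C\sqrt{Mv}\le c_0/2$. Consequently

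$$p_{m,s}\ge c_0/2\qquad\text{and}\qquad\|p_{m,s}-f\|\le C/M.$$

For $m,k\in W_M$, the function $y:=p_{m,s}/p_{k,s}-1$ then satisfies $\|y\|\le C/M$ and $\langle p_{k,s},y\rangle=0$. So, on $G_s$,

$$\int f\,\frac{p_{m,s}^2}{p_{k,s}^2}=1+2\langle f-p_{k,s},y\rangle+\int fy^2\le1+\frac{C_*}{M^2}. \tag{10}$$

Fix $t$ in a block that starts at $t_0$, and let $G:=G_{t_0}\cap\cdots\cap G_t$. Then $\Pr(G^c)\le2T^{-2}$. Successive conditioning with (10) shows that the products in (3) satisfy $E[1_G(Z_m/Z_k)^2]\le e^{C_*L/M^2}$. By convexity of $z\mapsto z^{-2}$,

$$\lambda_{m,t}^2\le M^{-3}\sum_{k\in W_M}(Z_m/Z_k)^2.$$

Using Cauchy–Schwarz, we obtain $E[1_G\lambda_{m,t}\lambda_{k,t}]\le M^{-2}e^{C_*L/M^2}$ for all $m,k\in W_M$. Lemma 4 and the bound $\|b_m\|\le c_f/M$ now give

$$E\Big[1_G\Big\|\sum_m\lambda_{m,t}b_m\Big\|^2\Big]\le C\Big(\frac{\omega(1/M)^2}{M^2}+\frac{\min\{M,e^{C_*L/M^2}\}}{M^3}\Big).$$

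On $G$ we also have

$$D(f\|q_t)\le\int\frac{(f-q_t)^2}{q_t}\le C\Big(v+\Big\|\sum_m\lambda_{m,t}b_m\Big\|^2\Big).$$

The event $G^c$ contributes at most $2T^{-2}\log(2c_1T)\le Cv$ to the expected divergence. Summing over $t$ completes the proof. □

**Theorem 6** (Rapid Switch-Code Expected Redundancy). *For every $f\in\mathcal T$ and $n\ge2$,*

$$R_n(f,w^*)\le C\,\inf_{x\ge1}\Big\{x+\frac{n\,\omega(1/x)^2}{x^2}+\frac n{x^3}\Big\}, \tag{11}$$

*where $C$ depends only on $c_0,c_1,c_f$. In particular:*

1. *$R_n(f,w^*)=o(n^{1/3})$ for every $f\in\mathcal T$, and $R_n(f,w^*)=O(n^{1/3})$ uniformly over densities with a common bound $c_f$.*
2. *If $\omega(u)=O(u^\alpha)$ with $0<\alpha\le\frac12$, then $R_n(f,w^*)=O(n^{1/(3+2\alpha)})$.*
3. *If $f'$ is Hölder continuous of order $\frac12$, or has bounded variation, then $R_n(f,w^*)=O(n^{1/4})$.*

*Proof.* For $x>0$ let $\beta(x):=\omega(1/x)^2x^{-2}+x^{-3}$. This function is non-increasing, and $\beta(x/2)\le16\beta(x)$. Hence $\beta(\theta x)\le16\theta^{-4}\beta(x)$ for $0<\theta\le1$.

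Fix $x\ge1$. For each epoch $T<n$, put $x_T:=x(T/n)^{1/5}$ and $L_T:=1$. Let $M_T$ be the largest power of two not exceeding $\min\{\max\{x_T,1\},T^{1/3}\}$, so that $M_T\le1+x_T$. If $x_T\le T^{1/3}$, then $M_T\ge x_T/2$, and

$$T\beta(M_T)\le256\,(T/n)^{1/5}\,n\beta(x).$$

Otherwise $M_T\ge T^{1/3}/2$, and $T\beta(M_T)\le CT/M_T^2\le Cx_T$. In both cases Lemma 5 bounds the cost of epoch $T$ by

$$C\Big(1+\log T+(T/n)^{1/5}\big(x+n\beta(x)\big)\Big).$$

The factors $(T/n)^{1/5}$ have a bounded sum. By (2) and Proposition 1,

$$R_n(f,w^*)\le C\big(x+n\beta(x)+\log^2n\big).$$

The last term can be absorbed, because $x+n/x^3\ge n^{1/4}$. This proves (11).

Taking $x=n^{1/3}$ gives the uniform bound. Taking $x=\epsilon n^{1/3}$ and using $\omega(u)\to0$ gives $\limsup_n R_n(f,w^*)/n^{1/3}\le C\epsilon$ for every $\epsilon>0$, which proves claim 1. For claim 2, take $x=n^{1/(3+2\alpha)}$. Each hypothesis of claim 3 implies $\omega(u)=O(\sqrt u)$. □

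The rates in claim 2 are the minimax rates, over all codes, for Hölder smoothness $1+\alpha$ [14]. Thus the code adapts to smoothness up to $3/2$, although it is built from piecewise constant predictors.

## 5 The Limits of Switching

Throughout this section $f\in\mathcal T$ is not uniform. The positive constants $c$ and $C$, the $o(1)$ terms and the meaning of "large" may depend on $f$, but never on the prior.

For any density $q$ and any function $\phi$ with $\|\phi\|_\infty\le\frac14$,

$$D(f\|q)\ge\langle\phi,q-f\rangle-c_1\|\phi\|^2. \tag{12}$$

To see this, put $g:=\phi-\langle f,\phi\rangle$. Jensen's inequality gives $D(f\|q)\ge\int f\log(1-g)-\log\int q(1-g)$. Now use $-z-z^2\le\log(1-z)\le-z$ for $|z|\le\frac12$.

Posterior weights depend on the data, so they might make the bias of some histograms cancel the sampling noise of others. We control this by finding one direction in which all histograms with many bins err to the same side. We use the following theorem of Carl [5]: if a subset of a Hilbert space can be covered, for every $k\geq 1$, by $k$ balls of radius $O(k^{-1})$, then its convex hull can be covered by $2^k$ balls of radius $O(k^{-3/2})$.

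**Lemma 7** (A Common Direction of Error). *There are $a>0$ and an integer $A\ge1$ with the following property. Let $M$ be an integer with $At^{1/4}\le M\le t^{1/3}$. On an event determined by $X^t$, whose probability tends to one uniformly in $M$ as $t\to\infty$, there is a function $\phi_t$, determined by $X^t$, such that $\|\phi_t\|_\infty\le\frac14$, $\|\phi_t\|^2\le AM/t$ and*

$$\langle\phi_t,p_{m,t}-f\rangle\ge\big(a-A\cdot1_{\{m<AM\}}\big)\frac Mt\qquad\text{for all }m\ge1. \tag{13}$$

*Proof.* We choose $A$ at the end, and the constants $C$ in this proof do not depend on it. Put $\delta:=M/t$, so that $t^{-3/8}\le\sqrt{\delta/A}$. Let $V$ be the span of the orthonormal functions $e_k(x)=\sqrt2\cos(\pi kx)$, $1\le k\le M$. Every $g\in V$ satisfies

$$\|g\|_\infty\le\sqrt{2M}\|g\|,\qquad\|g'\|\le\pi M\|g\|,\qquad\|g'\|_\infty\le\pi M\sqrt{2M}\|g\|.$$

*Step 1: the noise in $V$.* Let $\xi:=\sum_{k\le M}\nu_t(e_k)e_k$, so that $\langle\xi,g\rangle=\nu_t(g)$ for $g\in V$. This is the average of $t$ independent, identically distributed, centred vectors $Y_i$ with $\|Y_i\|^2\le8M$. Functions in $V$ integrate to zero, so the covariance operator $\Sigma$ of $Y_1$ has its eigenvalues in $[c_0,c_1]$. Therefore $c_0\delta\le E\|\xi\|^2\le c_1\delta$, and

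$$\operatorname{Var}\|\xi\|^2=\frac{t\operatorname{Var}\|Y_1\|^2+2t(t-1)\operatorname{tr}\Sigma^2}{t^4}\le\delta^2\Big(\frac{64}t+\frac{2c_1^2}M\Big).$$

By Chebyshev's inequality, with probability $1-o(1)$,

$$c_0\delta/2\le\|\xi\|^2\le2c_1\delta\qquad\text{and}\qquad|\nu_t(b_1)|\le t^{-1/6}. \tag{14}$$

*Step 2: histograms with many bins reproduce this noise.* For $g\in V$, the Poincaré inequality on each bin gives $\|g-\Pi_mg\|\le\|g'\|/(\pi m)$. Also $\|g-\Pi_mg\|_\infty\le\min\{2\|g\|_\infty,\|g'\|_\infty/m\}$. So Lemma 3 applies to $\Gamma g=g-\Pi_mg$ with $\theta=\min\{1,M/m\}$. We use it for each $m\le t$. For $m>t$ we use the deterministic bound

$$|\nu_t(\Gamma g)|\le2\|\Gamma g\|_\infty\le10\,t^{-1/6}\sqrt\delta\,\|g\|.$$

Hence, with probability $1-o(1)$, for all $m\ge1$ and $g\in V$,

$$|\nu_t(g-\Pi_mg)|\le C\big(\min\{1,M/m\}+t^{-1/6}\big)\sqrt\delta\,\|g\|. \tag{15}$$

*Step 3: biases cannot cancel the noise.* Since $\|b_m\|\le c_f/m$, the set $\{\pm b_m:m\ge1\}$ can be covered by $k$ balls of radius $2c_f/k$, for every $k$. Project its convex hull orthogonally onto $V$, and let $\mathcal K$ be the closure of the result. Apply Carl's theorem with $k=\lceil t^{1/4}\rceil$ and project the centres of the balls. This gives a deterministic set $\mathcal N\subset V$ of at most $2^k$ points, such that every point of $\mathcal K$ is within $Ct^{-3/8}$ of $\mathcal N$. By (6) with $u=k$, with probability $1-o(1)$,

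$$|\nu_t(g)|\le Ct^{-3/8}\|g\|\qquad\text{for all }g\in\mathcal N. \tag{16}$$

From now on assume (14)–(16). Let $\zeta$ be the point of $\mathcal K$ nearest to $\xi$, and put $\varphi:=\xi-\zeta$. Then

$$\langle\varphi,g\rangle\le\langle\varphi,\zeta\rangle\qquad\text{for all }g\in\mathcal K. \tag{17}$$

As $0\in\mathcal K$, we get $\|\zeta\|^2\le\langle\xi,\zeta\rangle$, and both $\|\zeta\|$ and $\|\varphi\|$ are at most $\|\xi\|$. For $g\in\mathcal N$ nearest to $\zeta$,

$$\|\zeta\|^2\le\nu_t(g)+\|\xi\|\,\|\zeta-g\|\le Ct^{-3/8}\big(\|\xi\|+t^{-3/8}\big)\le CA^{-1/2}\delta.$$

Applying (17) to the projections of $\pm b_m$, and using $\nu_t(\varphi)=\|\xi\|^2-\langle\xi,\zeta\rangle$, we find

$$\sup_m|\langle\varphi,b_m\rangle|\le CA^{-1/4}\delta,\qquad\nu_t(\varphi)\ge\big(c_0/2-CA^{-1/4}\big)\delta. \tag{18}$$

*Step 4: the function $\phi_t$.* Let $\phi_t:=\varphi+\delta b_1$, where $b_1=1-f\neq0$. Then $\|\phi_t\|^2\le C\delta$ and $\|\phi_t\|_\infty\le Ct^{-1/6}$. Since $|\Pi_mb_1-b_1|\le c_f/m$, we have $|\langle b_1,h_{m,t}-f\rangle|\le|\nu_t(b_1)|+c_f/m$. Combining this with (5), (14), (15) and (18) gives

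$$\langle\phi_t,h_{m,t}-f\rangle\ge\Big(\frac{c_0}2-CA^{-1/4}-C\min\{1,M/m\}-Ct^{-1/6}\Big)\delta,$$

$$\langle\phi_t,1-f\rangle\ge\big(\|b_1\|^2-CA^{-1/4}\big)\delta.$$

By (4), $p_{m,t}$ is a convex combination of $h_{m,t}$ and $1$. So (13) and the norm bounds hold with $a=\min\{c_0/4,\|b_1\|^2/2\}$, once $A$ and $t$ are large enough. □

We fix these values of $a$ and $A$, and put $\gamma:=a/(16A)$.

The lemma deals with mixtures that favour many bins. Mixtures that favour few bins meet a different obstacle: next to each rational number there is an interval on which all histograms with few bins are constant.

**Theorem 8** (Lower Bound for Every Prior). *Suppose that $f\in\mathcal T$ and $f'(x_0)\ne0$ for some rational $x_0\in[0,1)$. This holds whenever $f$ is not uniform and $f'$ is continuous. Then, with probability tending to one,*

$$\inf_\lambda D\Big(f\,\Big\|\,\sum_{m\ge1}\lambda_mp_{m,t}\Big)\ge c\,t^{-3/4}, \tag{19}$$

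*where $\lambda$ ranges over all probability vectors. Consequently $R_n(f,w)\ge c\,n^{1/4}$ for all large $n$ and every prior $w$.*

*Proof.* Take $M=\lceil At^{1/4}\rceil$ and work on the event of Lemma 7. Let $q=\sum_m\lambda_mp_{m,t}$ and $\Lambda:=\sum_{m<AM}\lambda_m$. If $\Lambda\le\gamma$, then $\langle\phi_t,q-f\rangle\ge aM/(2t)$. Applying (12) to $\eta\phi_t$, with a small constant $\eta>0$, gives $D(f\|q)\ge cM/t$, as required.

It remains to treat $\Lambda>\gamma$. Let $d$ be the denominator of $x_0$, put $\kappa:=|f'(x_0)|/(2\pi d^2)$, and fix an integer $k\ge32c_f/(3\kappa\gamma)$. We consider the $k$ numbers $N=2^iAM$, $1\le i\le k$, which are all of order $t^{1/4}$. For each of them define

$$\chi_N(x):=\operatorname{sign}(f'(x_0))\,\sin\big(2\pi dN(x-x_0)\big)\qquad\text{for }x_0\le x\le x_0+\frac1{dN},$$

and $\chi_N:=0$ elsewhere. This function has integral zero, total variation $4$ and Lipschitz constant $2\pi dN$, and $\|\chi_N\|^2\le1/N$.

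A fraction with denominator $m$ that exceeds $x_0$ does so by at least $1/(dm)$. Hence, for $m\le N$, the density $p_{m,t}$ is constant on the interior of the support of $\chi_N$. Expanding $f$ to first order at $x_0$, we obtain

$$\langle\chi_N,p_{m,t}-f\rangle=\langle\chi_N,1-f\rangle=(\kappa+o(1))N^{-2}\qquad(m\le N). \tag{20}$$

For $m>N$ we bound the two terms in (5). First,

$$|\langle\chi_N,b_m\rangle|=|\langle\chi_N-\Pi_m\chi_N,b_m\rangle|\le\frac4m\cdot\frac{c_f}m.$$

Second, (6) with $u=2\log t$ shows that, with probability $1-o(1)$, we have $|\nu_t(\Pi_m\chi_N)|\le Ct^{-5/8}\sqrt{\log t}$ for all $m\le t$ and all $k$ values of $N$. This bound extends to $m>t$, because then $\|\Pi_m\chi_N-\Pi_t\chi_N\|_\infty\le Ct^{-3/4}$. It is $o(N^{-2})$, and the event on which it holds does not depend on $\lambda$.

Together with (4) and (20), these estimates give

$$N^2\langle\chi_N,q-f\rangle\ge\kappa\gamma-4c_f\sum_{m>N}\lambda_m(N/m)^2-o(1).$$

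For each $m$, the sum of $(N/m)^2$ over those of our $k$ values with $N<m$ is at most $4/3$. So for at least one value of $N$, the subtracted sum with its factor $4c_f$ is at most $16c_f/(3k)\le\kappa\gamma/2$. For this $N$ and large $t$, apply (12) to $\eta\chi_N/N$ with a small constant $\eta$:

$$D(f\|q)\ge\big(\eta\kappa\gamma/4-c_1\eta^2\big)N^{-3}\ge c\,t^{-3/4}.$$

This proves (19). The bound on $R_n(f,w)$ follows from (2). □

By Theorems 6 and 8, the rapid switch-code has redundancy of exact order $n^{1/4}$ at every non-uniform $f\in\mathcal T$ with a $\frac12$-Hölder derivative. At each such density it is within a constant factor of the best prior for that density. We next show that frequent switching is necessary.

**Theorem 9** (Lower Bound for Slow Switching). *Let $f\in\mathcal T$ be non-uniform. There are $c,C>0$ such that the following statements hold for all large $n$.*

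1. *If $w$ is concentrated on non-decreasing paths, then $R_n(f,w)\ge c\,n^{1/3}$.*
2. *Let $1\le S\le c\sqrt n/\log n$ and $0\le z\le\infty$. If $w$ gives mass at most $e^{-z}$ to the paths with more than $S$ switches before time $n$, then*
$$R_n(f,w)\ge c\,\min\Big\{n^{1/3},\ \sqrt{\frac n{S\log n}},\ z\Big\}-C.$$

*Proof.* Let $M$ be an integer with $An^{1/4}\le M\le(n/2)^{1/3}$, to be chosen below. Put $N:=AM$ and $I:=\{t:n/2\le t<n\}$. For $t\in I$, take $\phi_t$ from Lemma 7 if the event of that lemma occurs, and put $\phi_t:=0$ otherwise. Let $G$ be the event that it occurs for at least $n/4$ values of $t\in I$. By Markov's inequality, $\Pr(G)\ge\frac12$ for large $n$.

For a set $\mathcal S$ of paths, define

$$P_{\mathcal S}:=\int_{\mathcal S}f_{\mathbf m}\,w(d\mathbf m),\qquad H(\mathcal S):=E\Big[1_G\sqrt{P_{\mathcal S}(X^n)/f(X^n)}\Big].$$

Then $H$ is subadditive and $H(\mathcal S)\le\sqrt{w(\mathcal S)}$. Call a path *coarse* if $m_t<N$ for more than $\gamma n$ values of $t\in I$, and *fine* otherwise.

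*Fine paths.* Put $\Delta_t:=\langle\phi_t,p_{m_t,t}-f\rangle$. For a fine path, (13) gives on $G$

$$\sum_{t\in I}\Delta_t\ge aM/4-2A\gamma M=aM/8.$$

For $0<\eta\le1$, let $g_t:=\eta(\phi_t-\langle f,\phi_t\rangle)$ and $U:=\prod_{t\in I}(1-g_t(X_{t+1}))$. If the data are drawn from $f_{\mathbf m}$, the factor with index $t$ has conditional mean $1-\eta\Delta_t\le e^{-\eta\Delta_t}$. Hence $\int f_{\mathbf m}\,U\exp(\eta\sum_t\Delta_t)\,dx^n\le1$. Integrating over the fine paths yields

$$E\big[1_G\,U\,P_{\rm fine}(X^n)/f(X^n)\big]\le e^{-\eta aM/8}.$$

Under $f$, each $g_t(X_{t+1})$ has conditional mean zero, and $1/(1-g_t)\le1+g_t+2g_t^2$. Since $\sum_{t\in I}1/t\le1$, it follows that $E[1/U]\le\exp(2c_1\eta^2AM)$. For a small constant $\eta$, the Cauchy–Schwarz inequality now gives

$$H(\text{fine})\le e^{-cM}. \tag{21}$$

*Coarse paths.* Cut $I$ into $K\le|I|$ intervals of length at most $n/K$. Given a path, label an interval $m$ if the path equals $m<N$ throughout it, and leave it blank otherwise. Call an interval *mixed* if it is blank but the path takes a value below $N$ on it. A coarse path with at most $\gamma K/2$ mixed intervals spends at least $\gamma n/2$ steps in labelled intervals.

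Let $\mathcal S$ be a set of such paths that all have the same labelling, with $w(\mathcal S)>0$. On an interval labelled $m$, the switch-code $P_{\mathcal S}/w(\mathcal S)$ predicts exactly with $p_{m,t}$. The function $\min\{p_{m,t},c_1\}$ is constant on bins. By the last claim of Lemma 4 we therefore have, whatever the data,

$$1-\int\sqrt{fp_{m,t}}=\tfrac12\big\|\sqrt f-\sqrt{p_{m,t}}\big\|^2\ge\frac{\|f-\min\{p_{m,t},c_1\}\|^2}{8c_1}\ge\frac{\|b_m\|^2}{8c_1}\ge\frac c{M^2}.$$

At every other step the prediction $q$ of this code satisfies $\int\sqrt{fq}\le1$. Successive conditioning gives

$$H(\mathcal S)\le e^{-cn/M^2}. \tag{22}$$

*Counting labellings.* In case 1, every mixed interval contains a switch away from a value below $N$, so there are at most $N$ mixed intervals. Take $K=\lceil2N/\gamma\rceil$. A labelling is determined by its set of blank intervals and a non-decreasing sequence of labels, so there are at most $2^K2^{K+N}\le e^{CM}$ labellings. Choose $M=\lfloor\epsilon n^{1/3}\rfloor$ with a small constant $\epsilon$. By (22), the coarse paths contribute at most $\exp(CM-cn/M^2)\le e^{-M}$ to $H$.

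In case 2, the paths with more than $S$ switches contribute at most $e^{-z/2}$. The others have at most $S$ mixed intervals. Take $K=\lceil2S/\gamma\rceil$, so that there are at most $N^K\le e^{CS\log n}$ labellings. Choose

$$M=\Big\lfloor\epsilon\min\big\{n^{1/3},\sqrt{n/(S\log n)}\big\}\Big\rfloor.$$

Then $n/M^2\ge\epsilon^{-2}\max\{n^{1/3},S\log n\}$. For a small constant $\epsilon$, the remaining coarse paths again contribute at most $e^{-M}$. The requirement $M\ge An^{1/4}$ holds if the constant in the hypothesis on $S$ is small enough. In both cases $K\le|I|$ for large $n$.

*Conclusion.* Put $\mu:=\min\{M,z\}$, with $z=\infty$ in case 1. Together with (21), we have shown that $H(\text{all paths})\le3e^{-c\mu}$. Let $Y:=\log(f(X^n)/P_w(X^n))$. By Jensen's inequality,

$$E[Y\mid G]\ge-2\log E[e^{-Y/2}\mid G]\ge2c\mu-2\log6.$$

Moreover, $E[Y1_{G^c}]\ge-E[e^{-Y}]=-1$. Hence $R_n(f,w)=E[Y]\ge c\mu-C$. □

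**Corollary 10** (Comparison with Earlier Codes). *Let $w$ be the prior of the switch-code of [12], or that of the switch distribution of [13] with the switch-point prior $\pi_{\rm T}(t)=1/(t(t+1))$ suggested there. For every non-uniform $f\in\mathcal T$, we have $R_n(f,w)\ge c\,n^{1/3}$ for large $n$. Hence $R_n(f,w^*)/R_n(f,w)\to0$.*

*Proof.* The paths of [12] are non-decreasing, so part 1 of Theorem 9 applies.

In [13], each switch-point is drawn from $\pi_{\rm T}$ conditioned to exceed the previous one. The switch-points thus form an initial segment of the success times of independent trials with success probabilities $1/(t+1)$, $t\ge1$. More than $S$ of them occur before time $n$ with probability at most $(\log n)^S/S!$. For $S=\lceil n^{1/3}/\log n\rceil$ and large $n$, this is at most $\exp(-n^{1/3}/4)$, so part 2 applies. The final claim follows from Theorem 6. □

Finally, let $R_n^S(f)$ be the infimum of $R_n(f,w)$ over all priors whose paths switch at most $S$ times before time $n$.

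**Theorem 11** (Redundancy and the Number of Switches). *Let $f\in\mathcal T$ be non-uniform. Then $R_n^{S_n}(f)=o(n^{1/3})$ if and only if $S_n\log n/n^{1/3}\to\infty$. If moreover $f'$ is continuous and $\omega(u)=O(\sqrt u)$, then for fixed $\sigma>0$ and $S=n^\sigma$,*

$$R_n^S(f)\asymp\begin{cases}n^{1/3}&\text{if }\sigma<1/3,\\[2pt] \sqrt{n^{1-\sigma}/\log n}&\text{if }1/3\le\sigma<1/2,\\[2pt] n^{1/4}&\text{if }\sigma\ge1/2.\end{cases}$$

*Proof.* If $S_n\le Bn^{1/3}/\log n$ along a subsequence, then part 2 of Theorem 9, with $S=Bn^{1/3}/\log n$ and $z=\infty$, gives a lower bound of order $n^{1/3}$ on that subsequence. The lower bounds in the display follow from the same theorem for $\sigma<\frac12$, and from Theorem 8 for $\sigma\ge\frac12$.

For the upper bounds we apply Lemma 5 to suitable schedules. A schedule makes at most $\sum_{T<n}(T/L_T+1)$ switches before time $n$. In the finitely many epochs where a prescription below is undefined or violates $2\le M\le T^{1/3}$, we use $M=1$ and $L=T$.

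For the first claim, fix $0<\epsilon<1$ and take $M=\lfloor\epsilon T^{1/3}\rfloor$ and $L=\lceil M^2\log M/(2C_*)\rceil$. This schedule makes $O(n^{1/3}/\log n)$ switches, which is eventually fewer than $S_n$. Since $e^{C_*L/M^2}\le C\sqrt M$, epoch $T$ costs at most $C\epsilon T^{1/3}+o(T^{1/3})$, with $C$ independent of $\epsilon$. Sum over the epochs and let $\epsilon\to0$.

For $\sigma<\frac13$, take $M=\lfloor T^{1/3}\rfloor$ and $L=T$, which makes $O(\log n)$ switches.

For $\frac13\le\sigma\le\frac12$, take $L=\lceil10T^{1-\sigma}\rceil$, which makes at most $n^\sigma/2+O(\log n)$ switches. If $\sigma<\frac12$, take $M=\lceil B\sqrt{T^{1-\sigma}/\log T}\rceil$, with $B$ so large that $11C_*/B^2<1-2\sigma$. Then for large $T$,

$$TM^{-3}e^{C_*L/M^2}\le T^{1+11C_*/B^2}M^{-3}\le M.$$

If $\sigma=\frac12$, take $M=\lceil T^{1/4}\rceil$, so that $L/M^2\le11$. This schedule also serves for $\sigma>\frac12$. In each of the three ranges of $\sigma$, epoch $T$ costs $O(M)$, and summing over the epochs gives the stated rate. □

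## 6 Discussion

**Related Work** The switch-code and its application to histograms are due to van Erven, de Rooij and Grünwald [12, 13], who build on [10, 15]. Their bounds, like the tracking bounds of Herbster and Warmuth [7], compare a mixture to a single sequence of predictors. Koolen and de Rooij [8] develop general priors on such sequences. They describe how independent draws produce an elementwise mixture, which is the mechanism used by $w^*$.

That averaging histograms can reduce bias is known from Scott's averaged shifted histogram [11], and from the analyses of random forests by Arlot and Genuer [1] and by Mourtada, Gaïffas and Scornet [9]. The exponent $3/4$ also appears in those analyses of forests, as a boundary effect. These methods shift or randomise the partition. Here the partitions are the fixed ones of [10], the cancellation is arithmetic, and the obstacle arises at every rational point where $f'\ne0$. Bourel and Ghattas [3] study combinations of histograms with different numbers of bins experimentally.

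Our contributions are the rates that switching achieves with the histograms of [10], the lower bound for arbitrary data-dependent weights, and the dependence on the number of switches. Among the tools, the sawtooth identity is Franel's [6] and the covering bound is Carl's [5]. Summing Hellinger affinities, as in Theorem 9, follows Barron and Cover [2].

The bound $o(n^{1/3})$ is consistent with the minimax lower bound of [15], because the convergence is not uniform in $f$. Brown, Low and Zhao [4] study such pointwise gains in other nonparametric problems. Our lower bounds concern the predictors (4). Codes built from other models can go below $n^{1/4}$ when the smoothness exceeds $3/2$ [14].

**Future Work** We have determined orders of growth and have left the leading constants open. The best constant in front of $n^{1/4}$ may require weights that depend on the divisors of the number of bins. It would also be interesting to find other lists of non-nested models whose approximation errors cancel, since rapid switching may help there too.

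## References

[1] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

[2] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[3] M. Bourel and B. Ghattas. Aggregating density estimators: an empirical study. arXiv:1207.4959, 2012.

[4] L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *The Annals of Statistics*, 25(6):2607–2625, 1997.

[5] B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society*, 29(4):452–458, 1997.

[6] J. Franel. Les suites de Farey et le problème des nombres premiers. *Göttinger Nachrichten*, pages 198–201, 1924.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[8] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59(11):7168–7185, 2013.

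[9] J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *The Annals of Statistics*, 48(4):2253–2276, 2020.

[10] J. Rissanen, T. P. Speed, and B. Yu. Density estimation by stochastic complexity. *IEEE Transactions on Information Theory*, 38(2):315–323, 1992.

[11] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *The Annals of Statistics*, 13(3):1024–1040, 1985.

[12] T. van Erven, S. de Rooij, and P. Grünwald. Switching between predictors with an application in density estimation. CWI, Amsterdam, April 2007.

[13] T. van Erven, P. Grünwald, and S. de Rooij. Catching up faster by switching sooner. *Journal of the Royal Statistical Society, Series B*, 74(3):361–417, 2012. Statements and numbering refer to the version arXiv:0807.1005.

[14] Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27(5):1564–1599, 1999.

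[15] B. Yu and T. P. Speed. Data compression and histograms. *Probability Theory and Related Fields*, 92:195–229, 1992.
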